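# Mismatched Models That Attain the MMSE in Rank-One Symmetric Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $\mathbf s\mathbf s^T$ is observed in Gaussian noise by a Bayesian statistician who uses a wrong prior and a wrong signal-to-noise ratio (SNR). Pourkamali and Macris found that for Gaussian priors the two errors cancel along a curve of parameters, on which the minimum mean squared error (MMSE) is attained. We determine when this cancellation occurs for general priors. Consider any non-Gaussian signal law with a finite fourth moment, and any SNR $\lambda$ above the recovery threshold and outside a countable set. A model attains the asymptotic MMSE if and only if its SNR is $k^2\lambda$ for an *integer* $k$ and its prior is, up to sign, the law of the average of $k$ copies of a signal entry with an explicit ferromagnetic coupling. We assume neither a condition on the statistician's prior nor replica symmetry. Sufficiency rests on a Gaussian comparison and the entropy power inequality. Necessity rests on a cavity argument and the complex zeros of a Laplace transform.

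## I. Introduction

The spiked Wigner model is a basic example of high-dimensional inference, with close ties to sparse PCA and community detection. When the law of the signal and the SNR are known, the posterior mean is optimal and its error is given by a scalar variational formula [2]–[4].

In practice the statistician has to guess both. For vector channels, Verdú [5] expressed the loss due to a wrong prior, integrated over the SNR, as a relative entropy. Pourkamali and Macris [1] computed the loss for rank-one matrices when both priors are Gaussian. Their formula shows that the loss vanishes on a whole curve: an error on the SNR can be repaired exactly by an error on the variance.

Later works treat structured noise [6] and a wrong rank [7], again with rotationally invariant assumed priors. For other priors the posterior can break replica symmetry. Its free energy is then given by a Parisi formula, proved in [8] for a Rademacher assumed prior and in [9] for compactly supported priors. These formulas do not identify the models that lose nothing. To our knowledge, the closest work on that question is by Antenucci, Krzakala, Urbani and Zdeborová [10]. From numerical evidence on message passing algorithms, they put forward the hypothesis that the optimal error is recovered whenever the parameters are tuned to restore a single Nishimori identity. Together with [1], this suggests that curves of optimal models are common.

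We show that, for posterior means, only Gaussian signals have such a curve. For every other signal law the optimal assumed SNRs form a discrete set. Outside countably many values of $\lambda$ we list all optimal models, and they have $\lambda'/\lambda\in\{1,4,9,\dots\}$. For a bounded signal all these values occur. The result includes the regime in which efficient algorithms are believed to fail.

Two related ideas appear elsewhere. A suitably modified optimization problem can reproduce the Bayes estimator, as argued in [11] for log-concave regression and proved in [12] for binary rank-one estimation at large SNR. Coupled replicas have been used as an algorithmic device [13]. There each replica interacts with the data, whereas here only their average does.

Section II fixes the notation. Section III states the classification and works out special cases. The proofs are in Section IV, and Section V lists open questions.

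## II. Problem Setting

Let $P^*$ be a probability measure on $\mathbb R$ with a finite fourth moment and second moment $\rho$. We assume that it is not a point mass. The signal $\mathbf s\in\mathbb R^n$ has i.i.d. entries of law $P^*$, and one observes
$$\mathbf Y=\sqrt{\lambda/n}\,\mathbf s\mathbf s^T+\mathbf Z .$$
The noise $\mathbf Z$ is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it.

A *model* is a pair $(P,\lambda')$, where $P$ is any probability measure on $\mathbb R$ and $\lambda'>0$. With $\beta=\sqrt{\lambda'}$, its posterior is
$$\langle f\rangle=\frac1{\mathcal Z(\mathbf Y)}\int f(\mathbf x)\,e^{H(\mathbf x)}P^{\otimes n}(d\mathbf x),\qquad H(\mathbf x)=\frac{\beta}{2\sqrt n}\mathbf x^T\mathbf Y\mathbf x-\frac{\beta^2}{4n}\|\mathbf x\|^4, \tag{1}$$
where $\mathcal Z$ is the normalization. We write $\langle\cdot\rangle_*$ for the true model $(P^*,\lambda)$, and set
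$$\mathrm{MSE}_n(P,\lambda')=\frac1{n^2}\mathbb E\big\|\mathbf s\mathbf s^T-\langle\mathbf x\mathbf x^T\rangle\big\|_F^2,\qquad \mathrm{MMSE}_n=\mathrm{MSE}_n(P^*,\lambda).$$
A model is *optimal* if $\mathrm{MSE}_n-\mathrm{MMSE}_n\to0$. The reflection $\check P$ of $P$ under $x\mapsto-x$ gives the same estimator as $P$. Every estimator $\hat{\mathbf X}(\mathbf Y)$ satisfies
$$\mathbb E\|\mathbf s\mathbf s^T-\hat{\mathbf X}\|_F^2=n^2\,\mathrm{MMSE}_n+\mathbb E\|\hat{\mathbf X}-\langle\mathbf x\mathbf x^T\rangle_*\|_F^2. \tag{2}$$

The matched problem is described by the scalar channel $h=rs+\sqrt r z$, with $s\sim P^*$ and $z\sim\mathcal N(0,1)$. Put
$$\Lambda_r(h)=\int e^{xh-rx^2/2}P^*(dx),\qquad \Psi(r)=\mathbb E\ln\Lambda_r(h).$$
The scalar posterior $\pi^h(dx)=e^{xh-rx^2/2}P^*(dx)/\Lambda_r(h)$ has mean $\eta(h)$ and variance $\eta'(h)$. One has $I(s;h)=r\rho/2-\Psi(r)$, as well as $2\Psi'=\mathbb E\eta^2$ and $2\Psi''=\mathbb E\eta'^2$ for $r>0$ [14].

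Let $F_n(\lambda)=\frac1nD(\mathbf Y\|\mathbf Z)$, where $D$ is the relative entropy between the laws. By [4],
$$F_n(\lambda)\to F(\lambda)=\max_{u\ge0}\Big\{\Psi(\lambda u)-\frac{\lambda u^2}4\Big\}. \tag{3}$$
The function $F$ is convex. For all but countably many $\lambda$ the maximizer $q$ is unique, and whenever it is unique
$$F'(\lambda)=q^2/4,\qquad \mathrm{MMSE}_n\to\rho^2-q^2. \tag{4}$$
The diagonal of $\mathbf Y$ is omitted in [4]. It changes the mutual information by $O(1)$ and does not affect these limits.

The recovery threshold is $\lambda_c=\inf\{\lambda:F(\lambda)>0\}$. Below it, the zero estimator already attains the MMSE. We call $\lambda$ *regular* if the maximizer $q$ is unique and positive. All but countably many $\lambda>\lambda_c$ are regular. For a regular $\lambda$ we always put $r=\lambda q$. The first and second order conditions in (3) then read
$$\mathbb E\,\eta(h)^2=q,\qquad \lambda\,\mathbb E\,\eta'(h)^2\le1. \tag{5}$$

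## III. Main Result

For a regular $\lambda$ and an integer $k\ge1$, define the measure
$$\nu_k(A)=\int\mathbf 1\Big\{\frac{x_1+\dots+x_k}k\in A\Big\}\exp\Big(r\sum_{i<j}x_ix_j\Big)\prod_{i=1}^kP^*(dx_i).$$
When $\nu_k$ is finite, let $P_k=\nu_k/\nu_k(\mathbb R)$. Thus $P_1=P^*$, and $P_k$ is the law of the magnetization of a Curie–Weiss ferromagnet with $k$ spins. Let $\mathcal O_\lambda$ be the set of all models $(P_k,k^2\lambda)$ and $(\check P_k,k^2\lambda)$ with $\nu_k$ finite.

**Theorem 1.** *Suppose that $P^*$ is not Gaussian. For all but countably many $\lambda>\lambda_c$, a model is optimal if and only if it belongs to $\mathcal O_\lambda$. Moreover, if $\mathcal K$ is a compact set of models disjoint from $\mathcal O_\lambda$, with the weak topology on priors, then*
$$\liminf_{n\to\infty}\ \inf_{(P,\lambda')\in\mathcal K}\big[\mathrm{MSE}_n(P,\lambda')-\mathrm{MMSE}_n\big]>0 .$$

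Theorem 1 follows from the next two results, which hold for every $P^*$, Gaussian or not.

**Theorem 2.** *If $\lambda$ is regular, every model in $\mathcal O_\lambda$ is optimal.*

**Theorem 3.** *Let $\lambda$ be regular. Suppose that, along a subsequence, models $(P^{(n)},\lambda'_n)$ converge to a model $(P,\lambda')$ and $\mathrm{MSE}_n(P^{(n)},\lambda'_n)-\mathrm{MMSE}_n\to0$. Put $k=\sqrt{\lambda'/\lambda}$. Then, possibly after reflecting $P$, there is $c>0$ such that*
$$\int e^{kxh-k^2rx^2/2}P(dx)=c\,\Lambda_r(h)^k\qquad\text{for all }h\in\mathbb R. \tag{6}$$

The two statements are linked as follows. Expanding $(x_1+\dots+x_k)^2$ shows that
$$\pi_k^h(dx):=\frac{e^{kxh-k^2rx^2/2}\,\nu_k(dx)}{\Lambda_r(h)^k} \tag{7}$$
is the law of the average of $k$ independent samples from $\pi^h$. In particular $\nu_k$ satisfies (6) with $c=1$. A statistician with prior $P_k$ who inflates the field $h$ by a factor $k$ therefore still finds the correct mean $\eta(h)$. Such families of convolution powers are the exponential dispersion models of [15].

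**Remark 1.** The conclusion of Theorem 1 holds at every regular $\lambda$ for which $\Lambda_r$ has a simple complex zero. At the other regular values, $\Lambda_r$ has a zero of some order $d\ge2$, and we prove that $kd$ must be an integer. The optimal set is then still discrete, but we do not decide whether fractional values of $k$ belong to it.

**Remark 2.** If $P^*$ has bounded support, every $\nu_k$ is finite and there are infinitely many optimal models. In general, for $u>0$,
$$\nu_k(\mathbb R)\ge e^{rk(k-1)u^2/2}\,P^*(\pm x>u)^k .$$
So if $P^*$ is not sub-Gaussian, only $k=1$ remains.

**Remark 3.** The optimal models are overconfident by an integer factor. For bounded $P^*$, the model $(P_k,k^2\lambda)$ satisfies $\frac1n\mathbb E\langle\|\mathbf x\|^2\rangle-q\to(\rho-q)/k$, whereas the true posterior gives $\rho-q$. This is proved at the end of Section IV-C.

### A. Gaussian Signals

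Let $P^*=\mathcal N(0,\sigma^2)$ and $\lambda\sigma^4>1$, so that $r=\lambda\sigma^2-\sigma^{-2}$. Then $\Lambda_r$ is the exponential of a quadratic, and (6) can be solved for real $k$. It forces $P=\mathcal N(0,\sigma'^2)$ with
$$\lambda'=k^2\lambda,\qquad \frac1{\sigma'^2}=\frac{k^2}{\sigma^2}-k(k-1)\lambda\sigma^2 .$$
This is exactly the curve on which the formula of [1] equals the MMSE. For $\sigma=1$ and $\lambda=2$ it reads $\sigma'^{-2}=2k-k^2$. The vertical tangent in Fig. 1 of [1] is at $k=1$, and the asymptote $\lambda'=8$ is at $k=2$. Theorem 3 adds that no non-Gaussian prior is optimal for this signal.

### B. Binary Signals

Let $P^*$ be uniform on $\{\pm1\}$. Every $\lambda>1$ is regular [2], and $\Lambda_r(h)=e^{-r/2}\cosh h$ has simple zeros. So for every $\lambda>1$ the optimal models are exactly
$$\lambda'=k^2\lambda,\qquad P_k\Big(\frac{2j-k}{k}\Big)\propto\binom kj e^{r(2j-k)^2/2},\quad 0\le j\le k.$$
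Among the Rademacher–Bernoulli priors considered in [10], only two models are optimal. One is the truth. The other assumes the SNR $4\lambda$ and believes that a fraction $1/(1+e^{2r})$ of the entries vanish.

### C. Inference with Matched SNR

If $\lambda'=\lambda$, then (6) gives $P=P^*$ up to reflection. Every other prior therefore has a strictly positive asymptotic loss at each regular SNR. This is a pointwise counterpart of the sum rules in [1], [5], which concern the loss integrated over $\lambda$.

## IV. Analysis

### A. Mismatched Free Energy and MSE

Let $\mathbf Y_a=a\,\mathbf s\mathbf s^T/\sqrt n+\mathbf Z$, and define
$$\phi_n(a,\beta)=\frac1n\mathbb E\ln\mathcal Z(\mathbf Y_a).$$
This is the free energy of [1] with the opposite sign. We also use this definition for a finite measure $P$, whose total mass only adds a constant.

**Lemma 1.** *For every symmetric matrix $\mathbf Y$,*
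$$\frac1n|\ln\mathcal Z(\mathbf Y)|+\frac1{n^2}\langle\|\mathbf x\|^4\rangle\le C\Big(1+\frac{\|\mathbf Y\|_{\rm op}^2}n\Big), \tag{8}$$
*where $C$ is uniform over compact sets of models. For a fixed model, $\frac1n\ln\mathcal Z(\mathbf Y_a)-\phi_n(a,\beta)\to0$ in probability.*

*Proof.* We have $H(\mathbf x)\le\frac12\|\mathbf Y\|_{\rm op}^2-\frac{\beta^2}{8n}\|\mathbf x\|^4$. Choose $K$ with $P([-K,K])\ge1/2$. Restricting the integral to $[-K,K]^n$ gives $\ln\mathcal Z\ge-C(n+\|\mathbf Y\|_{\rm op}^2)$. Also $\langle H\rangle\ge\ln\mathcal Z$, since the difference is a relative entropy. These three inequalities give (8).

Given $\mathbf s$, the Gaussian Poincaré inequality and (8) bound the variance of $\ln\mathcal Z(\mathbf Y_a)$ by $Cn(1+\|\mathbf s\|^4/n^2)$. It remains to treat $T(\mathbf s)=\frac1n\mathbb E_{\mathbf Z}\ln\mathcal Z(\mathbf Y_a)$. This function is invariant under permutations, and (8) gives
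$$|T(\mathbf s)-T(\mathbf s')|\le C\Big(1+\frac{\|\mathbf s\|^2+\|\mathbf s'\|^2}n\Big)\frac{\|\mathbf s\mathbf s^T-\mathbf s'\mathbf s'^T\|_F}n .$$
After sorting, two independent signals are at distance $o(\sqrt n)$ in probability, because their empirical laws converge in the quadratic Wasserstein distance. Hence $T(\mathbf s)-T(\mathbf s')\to0$ in probability. The bound $|T(\mathbf s)|\le C(1+\frac1n\sum_is_i^4)$ gives uniform integrability, so $\mathbb E|T-\mathbb ET|\to0$. $\square$

Write $M=\mathbf x\cdot\mathbf s/n$ and $R=\mathbf x\cdot\mathbf x'/n$, where $\mathbf x,\mathbf x'$ are independent posterior samples. Gaussian integration by parts, as in Lemma 1 of [1], gives
$$\partial_a\phi_n=\frac\beta2\mathbb E\langle M^2\rangle,\qquad \partial_\beta\phi_n=\frac a2\mathbb E\langle M^2\rangle-\frac\beta2\mathbb E\langle R^2\rangle. \tag{9}$$
At $a=\sqrt\lambda$ we also have
$$\mathrm{MSE}_n=\rho^2-2\,\mathbb E\langle M^2\rangle+\mathbb E\langle R^2\rangle+o(1). \tag{10}$$
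To find the limits of the derivatives, it is enough to have an upper bound that is attained at one point.

**Lemma 2.** *Let $\bar\phi$ be differentiable at $(a,\beta)$. If $\limsup_n\phi_n\le\bar\phi$ near this point and $\phi_n(a,\beta)\to\bar\phi(a,\beta)$, then $\nabla\phi_n(a,\beta)\to\nabla\bar\phi(a,\beta)$.*

*Proof.* Jensen's inequality for $\langle\cdot\rangle$ and (8) give
$$\phi_n(a+\varepsilon,\beta)\ge\phi_n(a,\beta)+\varepsilon\,\partial_a\phi_n,\qquad \phi_n(a,\beta+\varepsilon)\ge\phi_n(a,\beta)+\varepsilon\,\partial_\beta\phi_n-C\varepsilon^2 .$$
Let $n\to\infty$, and then let $\varepsilon\to0$ from each side. $\square$

### B. Upper Bound on the Free Energy

Fix a regular $\lambda$ and an integer $k$ with $\nu_k$ finite. The number $r=\lambda q$ stays fixed when $a$ and $\beta$ vary.

**Lemma 3.** *For $P=\nu_k$, all $n$, and all $a,\beta>0$,*
$$\phi_n(a,\beta)\le kF_n(a^2)+\frac{k^3(k-1)r^2}{4\beta^2}.$$

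*Proof.* We use Kahane's inequality [16]. If $X_1,X_2$ are continuous centered Gaussian fields and the covariance of $X_1$ is pointwise at least that of $X_2$, then for a finite measure $\nu$ and $0<\theta\le1$,
$$\mathbb E\Big(\int e^{X_1-\frac12\mathbb EX_1^2}d\nu\Big)^\theta\le\mathbb E\Big(\int e^{X_2-\frac12\mathbb EX_2^2}d\nu\Big)^\theta .$$
Measures with unbounded support are covered by monotone convergence.

Put $u=k^2r/\beta^2$. Let $g_0\sim\mathcal N(0,n\beta^2u^2/2)$ be independent of $\mathbf Z$, and let $\mathbf z$ be a standard Gaussian vector. Take
$$X_1(\mathbf x)=\frac\beta{2\sqrt n}\mathbf x^T\mathbf Z\mathbf x+g_0,\qquad X_2(\mathbf x)=k\sqrt r\,\mathbf z\cdot\mathbf x .$$
Their covariances satisfy $\frac12n\beta^2(R^2+u^2)\ge n\beta^2uR$. Choose $\nu=\nu_k^{\otimes n}$ and $\theta=1/k$. By (7), the right side of Kahane's inequality is $\prod_i\mathbb E\Lambda_r(\sqrt rz_i)=1$. Integrating out $g_0$ on the left gives
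$$\ln\mathbb E\,\mathcal Z(\mathbf Z)^{1/k}\le\frac{k-1}{4k^2}\,n\beta^2u^2=\frac{nk^2(k-1)r^2}{4\beta^2}.$$
This is a fractional moment form of Guerra's one-step bound [17] for pure noise. We transfer it to the planted problem with the Donsker–Varadhan inequality
$$\tfrac1k\,\mathbb E\ln\mathcal Z(\mathbf Y_a)\le D(\mathbf Y_a\|\mathbf Z)+\ln\mathbb E\,\mathcal Z(\mathbf Z)^{1/k}.$$
Since $D(\mathbf Y_a\|\mathbf Z)=nF_n(a^2)$, the lemma follows. $\square$

### C. Computing the Free Energy

The matching lower bound starts from the following result.

**Theorem 4** (Guionnet, Ko, Krzakala and Zdeborová [9, Theorem 2.6]). *If $P^*$ and $P$ are compactly supported probability measures, then*
$$\lim_n\phi_n(a,\beta)=\sup_{S,M}\ \inf_{b,c,\zeta}\Big\{\mathbb E\Phi_s(0,0)-bS-cM-\frac{\beta^2}2\int_0^St\zeta(t)\,dt+\frac{a\beta M^2}2-\frac{\beta^2S^2}4\Big\}.$$
*Here $S\ge0$, $M,b,c\in\mathbb R$, $s\sim P^*$, and $\zeta:[0,S]\to[0,1]$ is a nondecreasing step function. The function $\Phi_s$ solves*
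$$\partial_t\Phi_s+\frac{\beta^2}2\big(\partial_y^2\Phi_s+\zeta\,(\partial_y\Phi_s)^2\big)=0,\qquad \Phi_s(S,y)=\ln\int e^{xy+bx^2+cxs}P(dx).$$

In the notation of [9] we took $\beta_{SNR}=a\beta$ and $\beta_S=-\beta^2$, and wrote their recursion as a differential equation. The diagonal terms of $H$, absent in [9], are negligible for bounded entries.

We turn this formula into a bound in terms of a trial martingale. The method comes from the control representation of Auffinger and Chen [18] and from Mourrat's un-inverted Parisi formula [19].

**Lemma 4.** *Let $P$ be a finite nonzero measure. Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$, and let $s\sim P^*$ be $\mathcal F_0$-measurable. Let $X$ be a random variable with $S=\mathbb EX^2<\infty$. Write $\pi$ for its conditional law given $\mathcal F_S$, and put $m_t=\mathbb E[X|\mathcal F_t]$ and $\Gamma(t)=\mathbb Em_t^2$. Then*
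$$\liminf_n\phi_n\ge\beta\,\mathbb E[XB_S]-\mathbb ED(\pi\|P)+\frac{\beta^2}2\min_{0\le u\le S}\int_u^S(\Gamma(t)-t)\,dt+\frac{a\beta}2\mathbb E[Xs]^2-\frac{\beta^2S^2}4. \tag{11}$$

*Proof.* Multiplying $P$ by a constant shifts both sides equally, so we may take $P$ to be a probability measure. We may also assume $\mathbb ED(\pi\|P)<\infty$.

Suppose first that both priors are compactly supported. In Theorem 4 take this $S$ and $M=\mathbb E[Xs]$, and fix $b,c,\zeta$. Let $y_t=\beta B_t+\beta^2\int_0^t\zeta m$. By Itô's formula, the drift of $\Phi_s(t,y_t)$ is
$$\beta^2\zeta\Big(m_t\,\partial_y\Phi_s-\tfrac12(\partial_y\Phi_s)^2\Big)\le\tfrac12\beta^2\zeta\,m_t^2 .$$
Since $\partial_y\Phi_s$ is bounded, we get $\mathbb E\Phi_s(0,0)\ge\mathbb E\Phi_s(S,y_S)-\frac{\beta^2}2\int\zeta\Gamma$. The Gibbs variational principle, tested with $\pi$, gives
$$\mathbb E\Phi_s(S,y_S)\ge\beta\,\mathbb E[XB_S]+\beta^2\int_0^S\zeta\Gamma+bS+cM-\mathbb ED(\pi\|P).$$
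Insert these bounds in Theorem 4. The parameters $b,c$ cancel, and $\zeta$ appears only through $\frac{\beta^2}2\int_0^S\zeta(t)(\Gamma(t)-t)\,dt$. Almost everywhere, $\zeta$ is a convex combination of indicators $\mathbf 1_{[u,S]}$. This proves (11).

Next let $P^*$ be unbounded, with $P$ still compactly supported. Clipping $s$ to $s^K\in[-K,K]$ changes $\phi_n$ by at most $C(\mathbb E(s-s^K)^2)^{1/2}$, uniformly in $n$. Also $\mathbb E[Xs^K]\to\mathbb E[Xs]$. So (11) persists.

For general $P$, let $P^K$ be $P$ conditioned on $[-K,K]$, with free energy $\phi_n^K$. Then $\phi_n\ge\phi_n^K+\ln P([-K,K])$. Let $X^K=X$ if $|X|\le K$, and otherwise let $X^K$ be an independent sample from $P^K$. Then $|X^K|\le|X|$ and $X^K\to X$ in $L^2$. In particular $S^K=\mathbb E(X^K)^2\le S$.

The kernel sending $X$ to $X^K$ maps $P$ to $P^K$. By data processing and convexity, the relative entropy term for $(X^K,P^K)$ is at most $\mathbb ED(\pi\|P)$. All other terms of (11) converge as $K\to\infty$. $\square$

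**Lemma 5.** *For $P=\nu_k$, $a=\sqrt\lambda$ and $\beta=k\sqrt\lambda$,*
$$\liminf_n\phi_n(a,\beta)\ge kF(\lambda)+\tfrac14k(k-1)\lambda q^2 .$$

*Proof.* Take $s\sim P^*$ and an independent Brownian motion $B$ on $[0,q]$. Then $h=rs+\sqrt\lambda B_q$ is an output of the scalar channel. Given $(s,B)$, sample $X$ from $\pi_k^h$. By (5) and (7),
$$\mathbb E[Xs]=q,\qquad S=\mathbb EX^2=q+\frac{\rho-q}k .$$
For $t\ge q$ let $U_t=\beta(t-q)X+W_{t-q}$, where $W$ is a further independent Brownian motion. Let $\mathcal F_t$ be generated by $s$, by $B$ up to time $\min(t,q)$, and by $U$ up to time $t$. Extend $B$ by the innovation process
$$B_t=B_q+U_t-\beta\int_q^tm_\tau\,d\tau .$$
Then $B$ is an $(\mathcal F_t)$-Brownian motion. Duncan's theorem [20] gives
$$I(X;U_{[q,u]}\,|\,\mathcal F_q)=\frac{\beta^2}2\int_q^u(S-\Gamma(t))\,dt. \tag{12}$$

We claim that the minimum in (11) is attained at $u=q$. For $t\le q$, the Gaussian Poincaré inequality and (5) give
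$$q-\Gamma(t)=\mathbb E\,\mathrm{Var}(\eta(h)|\mathcal F_t)\le\lambda(q-t)\,\mathbb E\eta'(h)^2\le q-t .$$
Thus $\Gamma(t)\ge t$ on $[0,q]$, which settles the values $u<q$.

For $u>q$ put $\varepsilon=k(u-q)$. Given $\mathcal F_q$, the sufficient statistic $U_u/\sqrt{u-q}$ has the law of
$$\frac1{\sqrt k}\sum_{i=1}^k\big(\sqrt{\lambda\varepsilon}\,X_i+z_i\big),$$
with independent $X_i\sim\pi^h$ and $z_i\sim\mathcal N(0,1)$. By the entropy power inequality [21], its differential entropy is at least that of $\sqrt{\lambda\varepsilon}X_1+z_1$. The pair $(X_1,h)$ has the law of $(s,h)$, and the SNRs of independent Gaussian observations add. Therefore
$$\begin{aligned}I(X;U_{[q,u]}|\mathcal F_q)&\ge I(s;\sqrt{\lambda\varepsilon}\,s+z_1\,|\,h)=\frac{\lambda\varepsilon\rho}2-\Psi(\lambda(q+\varepsilon))+\Psi(\lambda q)\\&\ge\frac{\lambda\varepsilon(\rho-q)}2-\frac{\lambda\varepsilon^2}4=\frac{\beta^2}2\int_q^u(S-t)\,dt .\end{aligned}$$
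The second inequality holds because $q$ is the global maximizer in (3). Comparing with (12) gives $\int_q^u(\Gamma(t)-t)\,dt\le0$, and the claim follows.

It remains to evaluate (11). Let $J=\int_q^S(S-\Gamma)$. Gaussian integration by parts gives $\mathbb E[XB_q]=\sqrt\lambda\,q(\rho-q)$, and hence $\mathbb E[Xh]=r\rho$. Using also the definition of $B$, the chain rule, (7) and (12), we find
$$\begin{aligned}\beta\,\mathbb E[XB_S]&=kr(\rho-q)+\beta^2J,\\ \mathbb ED(\pi\|\nu_k)&=\tfrac12\beta^2J+kr\rho-\tfrac12\beta^2qS-k\Psi(r),\\ \int_q^S(\Gamma(t)-t)\,dt&=\tfrac12(S-q)^2-J.\end{aligned}$$
In (11) both $J$ and $S$ cancel. What remains is $k\Psi(r)-\frac12k\lambda q^2+\frac14k^2\lambda q^2$, which is the stated bound. $\square$

*Proof of Theorem 2.* By Lemmas 3 and 5, Lemma 2 applies at $(a,\beta)=(\sqrt\lambda,k\sqrt\lambda)$ to
$$\bar\phi(a,\beta)=kF(a^2)+\frac{k^3(k-1)r^2}{4\beta^2}.$$
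By (4), its partial derivatives there are $\frac12k\sqrt\lambda q^2$ and $-\frac12(k-1)\sqrt\lambda q^2$. Then (9) gives $\mathbb E\langle M^2\rangle\to q^2$ and $\mathbb E\langle R^2\rangle\to q^2$. By (10), $\mathrm{MSE}_n\to\rho^2-q^2$. $\square$

To prove Remark 3, replace $\nu_k$ by $e^{bx^2}\nu_k$. The proof of Lemma 3 gives the same bound with the additional term $k\ln\mathbb E\big(\int e^{bx^2}d\pi_k^h\big)^{1/k}$. This term vanishes at $b=0$, where its derivative is $S$. Since $\phi_n$ is convex in $b$, the argument of Lemma 2 gives $\frac1n\mathbb E\langle\|\mathbf x\|^2\rangle\to S$.

### D. The Cavity Argument

Let $\lambda$ be regular. Put $\mathbf A^*=\langle\mathbf x\mathbf x^T\rangle_*/n$, and let $\tilde{\mathbf Y}$ be $\mathbf Y$ without its last row and column. We first show that $\mathbf A^*$ is nearly of rank one. The overlap concentration behind this is known for bounded priors [4].

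**Lemma 6.** *There is a unit vector $\mathbf e\in\mathbb R^n$, depending only on $\tilde{\mathbf Y}$ and with $e_n=0$, such that $\mathbb E\|\mathbf A^*-q\,\mathbf e\mathbf e^T\|_F^2\to0$.*

*Proof.* Apply Lemma 1, and Lemma 3 with $k=1$, to the true model. For small fixed $\varepsilon$ of either sign,
$$\frac1n\ln\big\langle e^{\varepsilon n\sqrt\lambda M^2/2}\big\rangle_*=\frac1n\ln\frac{\mathcal Z(\mathbf Y_{\sqrt\lambda+\varepsilon})}{\mathcal Z(\mathbf Y_{\sqrt\lambda})}\le F\big((\sqrt\lambda+\varepsilon)^2\big)-F(\lambda)+o_{\mathbb P}(1).$$
By (4), the increment of $F$ is $\varepsilon\sqrt\lambda q^2/2+o(\varepsilon)$. Chernoff's bound gives $M^2\to q^2$ in probability under $\mathbb E\langle\cdot\rangle_*$. By Bayes' rule, the same holds for $R^2$.

Consider a subsequential limit in law of the overlap array $(R_{ij})$ of independent posterior samples. It is exchangeable and positive semidefinite. By the Dovbysh–Sudakov theorem [22], its off-diagonal entries are inner products of i.i.d. samples from a random measure on a separable Hilbert space. By continuity, $|v\cdot v'|=q$ for all $v,v'$ in the support of this measure, including $v=v'$. The support is therefore contained in a pair $\{v,-v\}$, and $R_{12}R_{23}R_{31}\to q^3$ in probability.

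By (8), $\langle R_{12}^4\rangle_*$ and $\langle(R_{12}R_{23}R_{31})^2\rangle_*$ are tight. Hence $\operatorname{Tr}\mathbf A^{*2}\to q^2$ and $\operatorname{Tr}\mathbf A^{*3}\to q^3$ in probability. The top eigenvalue of $\mathbf A^*$ is at least the ratio of these traces. A top unit eigenvector $\mathbf v_n(\mathbf Y)$ thus satisfies
$$\liminf_n\tfrac1n\mathbb E(\mathbf v_n\cdot\mathbf s)^2=\liminf_n\mathbb E\,\mathbf v_n^T\mathbf A^*\mathbf v_n\ge q .$$

Set $\mathbf e=(\mathbf v_{n-1}(\tilde{\mathbf Y}),0)$. The law of $(s_1,\dots,s_{n-1},\tilde{\mathbf Y})$ has relative entropy $O(1/n)$ with respect to the problem of size $n-1$. Since $\|\mathbf s\|^2/n$ is uniformly integrable, we get $\liminf\frac1n\mathbb E(\mathbf e\cdot\mathbf s)^2\ge q$. The estimator $nq\,\mathbf e\mathbf e^T$ therefore has normalized error at most $\rho^2-q^2+o(1)$. Now use (2) and (4). $\square$

*Proof of Theorem 3.* We work along the given subsequence, and omit the index $n$ from the model in Steps 1 and 2. The true model also satisfies the hypothesis, so everything below applies to it as well. Its quantities carry a star.

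*Step 1: identities for the last coordinate.* Let $\mathbf A=\langle\mathbf x\mathbf x^T\rangle/n$. By (2) and Lemma 6,
$$\mathbb E\|\mathbf A-\mathbf A^*\|_F^2\to0,\qquad\mathbb E\|\mathbf A-q\,\mathbf e\mathbf e^T\|_F^2\to0 .$$
Put $t=\mathbf e\cdot\mathbf x/\sqrt n$, $t'=\mathbf e\cdot\mathbf x'/\sqrt n$ and $\Pi=\mathbf I-\mathbf e\mathbf e^T$. We claim that, in probability,
$$\langle(R-tt')^2\rangle\to0, \tag{13}$$
$$\langle t^2\rangle\to q,\qquad\langle x_nt\rangle-\langle x_nt\rangle_*\to0,\qquad q\langle x_n\rangle-\langle x_nt\rangle\langle t\rangle\to0. \tag{14}$$

The left side of (13) is $\|\Pi\mathbf A\Pi\|_F^2$, and $\langle t^2\rangle=\mathbf e^T\mathbf A\mathbf e$. This gives (13) and the first limit in (14). Next, $\langle x_nt\rangle=\sqrt n(\mathbf A\mathbf e)_n$. By exchangeability, the last row of $\sqrt n(\mathbf A-\mathbf A^*)$ has expected squared norm $\mathbb E\|\mathbf A-\mathbf A^*\|_F^2$. This gives the second limit.

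For the third, let $\mathbf m=\langle\mathbf x\rangle/\sqrt n$. Since $\mathbf m\mathbf m^T\preceq\mathbf A$, the norm $\|\mathbf m\|$ is tight and $\|\Pi\mathbf m\|\to0$ in probability. Hence $\|\mathbf A\mathbf m-q\mathbf m\|\to0$ in probability. This vector has exchangeable coordinates, so $\sqrt n(\mathbf A\mathbf m)_n-q\langle x_n\rangle\to0$. The last row of $\sqrt n\mathbf A$ has tight norm, so we may replace $\mathbf m$ by $\mathbf m-\Pi\mathbf m=\langle t\rangle\mathbf e$ in the first term. This proves (14).

By (8) and exchangeability, $\langle t^4+x_n^2\rangle$ has bounded expectation.

*Step 2: the posterior law of $(t,x_n)$.* Write $\mathbf x=(\mathbf w,\xi)$ with $\xi=x_n$, and let $\mathbf g=(Y_{in})_{i<n}$. Then $e^{H(\mathbf x)}=e^{H(\mathbf w,0)}\ell(\mathbf w,\xi)$, where
$$\ell(\mathbf w,\xi)=\exp\Big(\frac{\beta\xi\,\mathbf w\cdot\mathbf g}{\sqrt n}-\frac{\beta^2\xi^2\|\mathbf w\|^2}{2n}\Big)\exp\Big(\frac{\beta\xi^2Y_{nn}}{2\sqrt n}-\frac{\beta^2\xi^4}{4n}\Big).$$
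The cavity measure $\mu_0(d\mathbf w)\propto e^{H(\mathbf w,0)}P^{\otimes(n-1)}(d\mathbf w)$ depends only on $\tilde{\mathbf Y}$. It has the form (1) in dimension $n-1$, with $\beta$ replaced by $\beta\sqrt{1-1/n}$, so it satisfies (8). Let $G_n$ be the law of $t$ under $\mu_0$.

Let $\mathbb Q$ be the law of $(\mathbf s,\mathbf Y)$ when the last row and column of $\mathbf Y$ are replaced by independent pure noise. Given $\mathbf s$, it differs from the original law by a Gaussian shift of tight norm, so the two laws are mutually contiguous. Thus (13), (14) and the tightness of $\langle t^4+x_n^2\rangle$ also hold under $\mathbb Q$.

From now on we work under $\mathbb Q$. Then $y=\sum_{i<n}e_ig_i$ is standard Gaussian and independent of $\tilde{\mathbf Y}$. Moreover, $\ell(\mathbf w,\xi)$ has conditional mean one given $\tilde{\mathbf Y}$.

We first transfer (13) to $\mu_0$. Put $\bar\ell(\mathbf w)=\int\ell\,dP$ and $N=\int\bar\ell\,d\mu_0$. The posterior law of $\mathbf w$ has density $\bar\ell/N$ with respect to $\mu_0$. For any set $E$ of pairs $(\mathbf w,\mathbf w')$ and any $\delta>0$,
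$$\mu_0^{\otimes2}(E)\le2\mu_0(\bar\ell<\delta)+\delta^{-2}N^2\langle\mathbf 1_E\rangle .$$
The variable $N$ is tight because it has mean one. When $\mathbf w\sim\mu_0$, both $\|\mathbf w\|^2/n$ and $\mathbf w\cdot\mathbf g/\sqrt n$ are tight. Restricting $\xi$ to a fixed interval then shows that $1/\bar\ell$ is tight. Since $x_nx_n'/n\to0$ under the posterior, (13) yields
$$\mathbf w\cdot\mathbf w'/n-tt'\to0\quad\text{in probability under }\mathbb E\,\mu_0^{\otimes2}. \tag{15}$$

We now claim that for every bounded measurable $f$,
$$\iint f(t,\xi)\,\ell\,d\mu_0\,dP-\iint f(t,\xi)\,e^{\beta t\xi y-\beta^2t^2\xi^2/2}\,G_n(dt)P(d\xi)\to0\quad\text{in }L^1(\mathbb Q). \tag{16}$$
Write both terms as integrals against $\mu_0\otimes P$. Both kernels have conditional mean one. We may therefore restrict to $|\xi|\le K$ and $\|\mathbf w\|^2\le Kn$, at an $L^1$ cost that tends to zero as $K\to\infty$, uniformly in $n$. On this set the second factor of $\ell$ tends to one in $L^1$, uniformly in $\xi$. It is independent of $\mathbf g$, so it can be dropped.

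After these reductions, the second term in (16) is the conditional expectation of the first given $(\tilde{\mathbf Y},y)$. The mean square of their difference is thus
$$\mathbb E\int f(t,\xi)f(t',\xi')\Big(e^{\beta^2\xi\xi'\,\mathbf w\cdot\mathbf w'/n}-e^{\beta^2\xi\xi'tt'}\Big)\,d(\mu_0\otimes P)^{\otimes2},$$
with the integral taken over the restricted set. It tends to zero by (15) and bounded convergence. This proves (16).

*Step 3: passing to the limit.* By (8), $\mathbb E\int t^4dG_n$ is bounded. Along a further subsequence, $(G_n,G_n^*,y)$ therefore converges in law to some $(G,G^*,y)$. Here $y$ is standard Gaussian and independent of $(G,G^*)$, and both random measures have finite fourth moments.

From here on $(P,\beta)$ denotes the limiting model. For continuous compactly supported $f$, the second term in (16) is continuous in $(G_n,y)$ and in the model. The $L^1$ truncation above extends the convergence to all bounded continuous $f$. Hence the posterior law of $(t,x_n)$ converges in law, jointly for the two models, to
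$$\mu_y(dt,d\xi)\propto e^{\beta t\xi y-\beta^2t^2\xi^2/2}\,G(dt)P(d\xi).$$
Since $\langle t^4+x_n^2\rangle$ is tight, the averages of $t$, $t^2$, $x_n$ and $x_nt$ converge as well. Put $\theta(y)=\mu_y(\xi t)$. By (14) and independence, for almost every $(G,G^*)$ and almost every $y$,
$$\mu_y(t^2)=q,\qquad\theta(y)=\theta^*(y),\qquad q\,\mu_y(\xi)=\theta(y)\,\mu_y(t). \tag{17}$$
The same identities hold for $\mu_y^*$. Fix one such pair $(G,G^*)$.

*Step 4: solving (17).* Assume for the moment that $P\ne\delta_0$. The function
$$L_t(y)=\int e^{\beta t\xi y-\beta^2t^2\xi^2/2}P(d\xi)$$
is the density of $\beta t\xi+z$ with respect to the standard Gaussian law. The first identity in (17) says that $\int(t^2-q)L_t(y)\,G(dt)=0$. Integrate it against the Gaussian law with the test functions $1$ and $e^{-y^2/2}$, and combine the results. This gives
$$\int(t^2-q)\big(\chi(t^2)-\chi(q)\big)G(dt)=0,\qquad\chi(u)=\int e^{-\beta^2u\xi^2/4}P(d\xi).$$
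Since $\chi$ is strictly decreasing, $G$ is supported on $\{\pm\sqrt q\}$.

Let $d_\pm=\mu_y\big((\xi-t\theta(y)/q)\,\mathbf 1\{t=\pm\sqrt q\}\big)$. The definition of $\theta$ gives $d_+-d_-=0$, and the third identity in (17) gives $d_++d_-=0$. So at each atom $t$ of $G$, the conditional mean of $\xi$ is $t\theta(y)/q$. Equivalently,
$$\partial_y\ln L_t(y)=\beta\,\theta(y)\quad\text{for almost every }y.$$

The same argument applies to $P^*$. At an atom $t^*$ of $G^*$ it gives $\partial_y\ln L^*_{t^*}=\sqrt\lambda\,\theta^*$. The left side is strictly increasing, because $P^*$ is not a point mass. This excludes $P=\delta_0$, for which $\theta$ would vanish and contradict $\theta=\theta^*$.

Using $\theta=\theta^*$ and integrating in $y$, we obtain $L_t=c\,(L^*_{t^*})^k$. Put $h=\sqrt\lambda\,t^*y$, so that $L^*_{t^*}(y)=\Lambda_r(h)$. This is (6) for $P$ if $t=t^*$, and for $\check P$ if $t=-t^*$. $\square$

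### E. Why $k$ Is an Integer

**Lemma 7.** *If $P^*$ is not Gaussian, then $\Lambda_r$ has a complex zero for every $r>0$. For all but countably many $r$, all its zeros are simple.*

*Proof.* The function $\Lambda_r$ is entire, and $|\Lambda_r(h)|\le e^{|h|^2/(2r)}$. If it had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two. Then $e^{-rx^2/2}P^*(dx)$ would be proportional to a Gaussian law or a point mass, and so would $P^*$.

For the second claim, $\Lambda$ is holomorphic in $(r,h)$ for $\operatorname{Re}r>0$, and $\partial_r\Lambda=-\frac12\partial_h^2\Lambda$. Fix $d\ge2$, and suppose that $h_0$ is a zero of $\Lambda_{r_0}$ of order exactly $d$. The map
$$(r,h)\mapsto\big(\partial_h^{d-2}\Lambda,\ \partial_h^{d-1}\Lambda\big)$$
vanishes at $(r_0,h_0)$. Its Jacobian determinant there is $-\frac12(\partial_h^d\Lambda)^2\ne0$. So $(r_0,h_0)$ is isolated among the zeros of order $d$. There are therefore only countably many such pairs for each $d$. $\square$

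*Proof of Theorem 1.* By (4) and the convexity of $F$, the map $\lambda\mapsto r=\lambda q$ is strictly increasing on the regular values. By Lemma 7, all but countably many $\lambda>\lambda_c$ are regular and have a simple zero of $\Lambda_r$. Fix such a $\lambda$. The models in $\mathcal O_\lambda$ are optimal by Theorem 2.

Suppose that the lower limit in Theorem 1 vanishes for a compact set $\mathcal K$. By compactness and Theorem 3, some model $(P,\lambda')\in\mathcal K$ satisfies (6), up to reflection. The left side $L(h)$ of (6) is entire. The identity $L'\Lambda_r=kL\Lambda_r'$ holds on $\mathbb R$, and hence on $\mathbb C$.

Compare the residues of $L'/L$ and $k\Lambda_r'/\Lambda_r$ at a zero of $\Lambda_r$ of order $d$. It follows that $kd$ is the order of a zero of $L$, so it is an integer, as stated in Remark 1. With $d=1$, the number $k$ itself is an integer.

By (7) and uniqueness of Laplace transforms, $P=c\,\nu_k$ up to reflection. Thus $\nu_k$ is finite and $(P,\lambda')\in\mathcal O_\lambda$, so $\mathcal K$ meets $\mathcal O_\lambda$. This proves the uniform gap. Taking $\mathcal K$ to be a single model completes the classification. $\square$

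## V. Conclusion

We have listed the Bayesian models that attain the MMSE in rank-one symmetric matrix estimation, for every non-Gaussian signal law with a finite fourth moment and all but countably many SNRs above the threshold. Optimality forces the scalar partition function of the statistician to be a power of the true one. A Gaussian partition function has no zeros and admits real powers, which explains the curve found in [1]. Every other partition function has zeros, and a simple zero allows only integer powers. Each integer power that defines a proper prior is optimal.

Three questions remain open here:

- Which fractional values of $k$, if any, are optimal at the exceptional SNRs of Remark 1?
- How large is the gap in Theorem 1? Our proof is not quantitative, and the experiments of [10] indicate that it can be very small.
- What is the classification for higher rank, for non-symmetric matrices, or when the statistician may also choose a temperature?
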